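# On learning HMMs with fewer outputs than states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kontorovich, Nadler and Weiss estimate the transition matrix of an HMM with known outputs by a quadratic program on the frequencies of consecutive pairs. They require at least as many output symbols as hidden states. We determine how far this requirement can be lowered when every state has boundedly many successors and the output matrix is random. Let $d_1\ge\dots\ge d_n$ be the in-degrees of the states. Given the stationary distribution, the alphabet size has a sharp threshold at
$$m_*=\max\Big\{\Big(\sum_k 2d_k\log k\Big)^{1/2},\ \max_k 2d_k\log k\Big\},$$
provided $d_1=o(m_*)$. Above the threshold the quadratic program is consistent. Below it the law of consecutive pairs does not determine the chain. If $d_1\le n^{1/2-\gamma}$, the same threshold is attained with polynomially many samples and without knowing the stationary distribution.

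## 1 Introduction

The decoupling approach of Kontorovich, Nadler and Weiss (2013), henceforth KNW, learns the outputs of a hidden Markov model (HMM) first and its transitions second. The second step fits the empirical law of two consecutive outputs by a convex quadratic program (QP). With $n$ states and $m$ symbols, their guarantees assume that the output matrix has rank $n$, so that $m\ge n$.

KNW point out that the non-negativity constraints of the QP matter, since realistic transition matrices contain zeros. In this paper we ask how much of the rank assumption these constraints can replace.

**Main results.** We give a sharp answer for chains of bounded out-degree. Rank the states by in-degree and charge the $k$-th state $2d_k\log k$ equations. A random output matrix identifies the chain, to first order, exactly when the total charge is below $m^2$ and each single charge is below $m$ (Theorems 1 and 2). The QP attains this threshold without being told that the chain is sparse. When no in-degree is very large, the required alphabet drops from $n$ to order $\sqrt{n\log n}$, and we also bound the sampling error (Theorem 3).

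The threshold depends on the whole in-degree sequence. It can be a constant factor below, or a power of $n$ above, what compressed sensing predicts from the number of transitions.

**Related work.** Mattila et al. (2017) add a refinement step to the QP that makes it asymptotically efficient. Huang et al. (2016) and Sharan et al. (2017) treat $m<n$ with unknown outputs, using longer windows and genericity or conditioning assumptions.

Donoho and Tanner (2009) showed that a very sparse non-negative vector with $s$ of $N$ entries nonzero needs $(2+o(1))s\log(N/s)$ unstructured Gaussian measurements. Pair frequencies are instead a two-sided sketch $BJB^\top$. The closest earlier result we know is due to Dasarathy, Shah, Bhaskar and Nowak (2013). They recover a matrix with at most $d$ nonzeros in every row *and* column from a sparse binary sketch with $m=O(\sqrt{dn}\log n)$, against a counting bound of order $\sqrt{dn}$. We allow irregular rows and obtain matching constants. For regular graphs our threshold reduces to the Donoho–Tanner value. The main contribution is the law for general in-degrees.

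The proofs borrow three ideas. The weights in Appendix A.2 follow the power control of linear MMSE receivers (Tse and Hanly, 1999). Correcting a dual certificate with fresh randomness is the golfing scheme of Gross (2011). Lemma 4 is a form of soft covering (Wyner, 1975).

**Paper outline.** Section 2 fixes the model and Section 3 the estimators. Section 4 states the theorems and Section 5 gives an example. The Appendix contains the proofs.

## 2 Problem Setup

**Notation.** We write $\ell=\log n$, and $\|\cdot\|$ for the Euclidean or operator norm. The matrix norms $\|\cdot\|_1,\|\cdot\|_F,\|\cdot\|_\infty$ are entrywise. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

**Hidden Markov model.** The hidden chain is stationary, with column-stochastic transition matrix $A$ and stationary distribution $\pi$. Put $J=A\operatorname{diag}(\pi)$ and let $S$ be its support. The $m\times n$ column-stochastic output matrix $B$ is known. The probability that symbol $k'$ is followed by symbol $k$ is entry $(k,k')$ of
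$$\sigma=BJB^\top .$$
Its empirical version from $T$ outputs is $\hat\sigma$.

**Random outputs.** Let $2\le m\le n$. Let $G$ be an $(m-1)\times n$ standard Gaussian matrix with columns $g_i$, and let the columns of $O$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^m$. We take
$$B=\tfrac1m\big(\mathbf 1\mathbf 1^\top+\ell^{-1}OG\big),\tag{1}$$
which is column-stochastic w.h.p. The chain is fixed before $G$ is drawn.

**The identification problem.** We say that *pairs identify $A$* if no other transition matrix has stationary distribution $\pi$ and pair law $\sigma$. This depends on $B$ only through its row space, which always contains $\mathbf 1$. Under (1), the row space is uniformly distributed among the $m$-dimensional subspaces containing $\mathbf 1$.

## 3 Learning Without Full Rank

**Assumptions.**

(1a) The chain is irreducible and aperiodic.

(1b) Each state has at most $D$ successors other than itself, where $D$ is a constant.

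Let $d_i$ be the number of states $j\ne i$ with $A_{ij}>0$. Label the states so that $d_1\ge\dots\ge d_n$, and define
$$e_k=2d_k\log k,\qquad m_*=\max\Big\{\Big(\sum_ke_k\Big)^{1/2},\ \max_ke_k\Big\}.$$
The labelling is used only in the analysis.

**Known stationary distribution.** The QP of KNW, with the true $\pi$ and an unweighted norm, is
$$\min\big\{\|\hat\sigma-BJ'B^\top\|_F:\ J'\ge0,\ J'\mathbf 1=J'^\top\mathbf 1=\pi\big\}.\tag{2}$$

**Unknown stationary distribution.** When $m<n$, single outputs do not determine $\pi$. We then solve
$$\min\big\{\|\hat\sigma-BJ'B^\top\|_F:\ J'\ge0,\ \|J'\|_1=1,\ J'\mathbf 1=J'^\top\mathbf 1\big\}.\tag{3}$$
In both cases $\hat A$ is obtained by normalizing the columns of a minimizer $\hat J$.

## 4 Error analysis

Fix $\varepsilon\in(0,1)$ and any sequence of chains satisfying (1a) and (1b).

**Consistency above the threshold.**

**Theorem 1.** *If $m\ge(1+\varepsilon)(m_*+2d_1)$, then w.h.p. over $B$ pairs identify $A$. For every such $B$, the solution of (2) satisfies $\hat A\to A$ almost surely as $T\to\infty$.*

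**A matching lower bound.**

**Theorem 2.** *If $d_1=o(m_*)$ and $m\le(1-\varepsilon)m_*$, then w.h.p. over $B$ there is an irreducible aperiodic $A'\ne A$ with the same $\pi$ and the same $\sigma$.*

**Error bound for unknown $\pi$.**

**Theorem 3.** *Suppose $d_1\le n^{1/2-\gamma}$ for a fixed $\gamma>0$, and $m\ge(1+\varepsilon)m_*$. Then w.h.p. over $B$, for every $\hat\sigma$, every solution of (3) satisfies*
$$\|\hat J-J\|_F\le m^2\ell^{C}\,\|\hat\sigma-\sigma\|_F,$$
*where $C=C(D,\varepsilon,\gamma)$.*

**Remarks.** By Lemma 3 of KNW, $\mathbb E\|\hat\sigma-\sigma\|_F=O(\sqrt{(1+g_\psi)/T})$, where $g_\psi$ is their mixing parameter. Theorem 3 therefore gives polynomial sample complexity. In its range, knowing $\pi$ does not change the threshold.

Neither self-loops nor the values of the nonzero transition probabilities enter $m_*$. The condition $d_1=o(m_*)$ holds, for instance, if $d_1=o(\sqrt{n\ell})$, or if a growing number of states have in-degree comparable to $d_1$. Without it we do not claim a sharp constant. Theorem 2 concerns the pair law only, and does not rule out methods that use longer windows.

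## 5 An Example

Take a cycle through all states, with self-loops. Give each state $D-1\ge1$ further successors among $n^a$ hubs, spread evenly, where $0<a<1$. Then $d_1=o(m_*)$ and
$$m_*\sim\begin{cases}\sqrt{2(1+a(D-1))\,n\log n},&a>1/2,\\[2pt] 2a(D-1)\,n^{1-a}\log n,&a\le1/2.\end{cases}$$
For every $a$ there are about $Dn$ transitions between distinct states, so the Donoho–Tanner count predicts $\sqrt{2Dn\log n}$. The true threshold is smaller for $a>1/2$ and polynomially larger for $a<1/2$.

## Appendix

### A.1 Preliminaries I

Constants $c,C>0$ do not depend on $n$, which is taken large. Assumptions (1a) and (1b) give
$$1\le d_i\le Dn/i,\qquad n\ell\le\textstyle\sum_ie_i\le2Dn\ell .$$
Any $k$ states span at most $Dk$ transitions between distinct states. We may thus fix a coloring with $2D+1$ colors in which the two ends of each such transition differ. Let $\bar S$ be $S$ together with the diagonal, and put
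$$\mathcal W=\{G^\top YG:Y\in\mathbb R^{(m-1)\times(m-1)}\},\qquad \mathcal K=\{H:H\mathbf 1=H^\top\mathbf 1=0,\ GHG^\top=0\}.$$
Pairs identify $A$ if and only if
$$H\in\mathcal K\ \text{ and }\ H\ge0\text{ off }S\quad\Longrightarrow\quad H=0.\tag{4}$$
Indeed, the difference $J'-J$ for a competing chain violates (4). Conversely, adding a small positive multiple of a violating $H$ to $J$ gives a competing chain. Its support contains $S$, so it is irreducible and aperiodic.

An event is *overwhelming* if it has probability $1-n^{-\omega(1)}$. We write $Z\prec z$ if $|Z|\le\ell^Cz$ overwhelmingly. By hypercontractivity, a polynomial of bounded degree in independent Gaussians or signs is $\prec$ its $L^2$ norm.

A *Gaussian frame* of dimension $r$ is a matrix $U$ with independent columns $u_i\sim N(0,I_r/r)$. For $r\ge n^{1/3}$ and fixed $Z,w$, the following standard bounds hold overwhelmingly:
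$$\langle u_i,u_j\rangle-\delta_{ij}\prec r^{-1/2},\qquad \|UZ\|\le C\big(\|Z\|+\|Z\|_F/\sqrt r\big),\tag{5}$$
$$\Big\|\sum_iw_i(u_iu_i^\top-I/r)\Big\|\le C\big(\|w\|_\infty+\|w\|/\sqrt r\big).\tag{6}$$

We also use two published results.

**Theorem A** (Gordon, 1988). *Let $\mathcal C$ be a closed cone and $w=\mathbb E\sup_{h\in\mathcal C,\|h\|=1}\langle h,g\rangle$, with $g$ standard Gaussian. If $w\le\sqrt{r-1}$, the kernel of a standard Gaussian matrix with $r$ rows meets $\mathcal C\setminus\{0\}$ with probability at most $\exp(-(\sqrt{r-1}-w)^2/2)$.*

**Theorem B** (Bandeira et al., 2023, Corollary 2.2 and Lemma 2.5). *An $N\times N$ matrix $Z$ with centered jointly Gaussian entries satisfies*
$$\mathbb E\|Z\|\le C\big(\|\mathbb EZZ^\top\|^{1/2}+\|\mathbb EZ^\top Z\|^{1/2}+v(Z)\log^{3/2}N\big),$$
*where $v(Z)^2=\sup_{\|M\|_F\le1}\operatorname{Var}\langle M,Z\rangle$.*

### A.2 A weighted correlation matrix

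One construction serves both the upper and the lower bound. Call state $i$ *heavy* if $i\le n^{0.6}$, and *light* otherwise. Let $S'$ consist of the pairs $(i,j)\in S$ with $j\ne i$ and $j$ light, and let $d_i'$ be its row counts. At most $Dn^{0.6}$ off-diagonal pairs of $S$ are lost.

Let $U$ be a Gaussian frame of dimension $r\asymp\sqrt{n\ell}$. Take numbers $0\le t_i\le2\sqrt\ell$, put $\rho_i=d_i't_i^2/r$, and assume
$$\rho_i\le1-c,\qquad\sum_i\rho_i\le r,\qquad\kappa:=1-\frac1r\sum_{i\text{ heavy}}\rho_i\ge c.\tag{7}$$
Let $\nu_i=1-\rho_i$ for heavy $i$ and $\nu_i=1$ for light $i$. Put $\lambda_i=\rho_i/\nu_i$ and
$$X_{ij}=\frac{t_i\,1_{S'}(i,j)}{\sqrt{r\nu_i}},\qquad K=\kappa I+\sum_{i\text{ heavy}}\lambda_iu_iu_i^\top,\qquad Y=K^{-1}UXU^\top .$$
Row $i$ of $X$ has squared norm $\lambda_i$. Each column has at most $D$ nonzero entries, so Cauchy–Schwarz gives $\|X\|^2\le D\max_i\lambda_i\le C$. Also $\|X\|_F^2\le Cr$. Light states have $\rho_i\prec n^{-0.1}$, so (6) gives
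$$\Big\|\sum_i\lambda_iu_iu_i^\top-K+\Big(1-\frac1r\sum_i\rho_i\Big)I\Big\|\prec n^{-0.05}.\tag{8}$$

**Lemma 1.** *The following hold overwhelmingly.*

*(i) $cI\preceq K\preceq CI$, $\ u_i^\top K^{-1}u_i=\nu_i+o(1)$, and $u_k^\top K^{-1}u_i\prec r^{-1/2}$ for $k\ne i$.*

*(ii) $\|UX'U^\top\|\le C(\|X'\|+\|X'\|_F/\sqrt r)$ for any fixed $X'$ supported on $S'$. In particular $\|Y\|\le C$.*

*Proof.* (i) The bounds on $K$ follow from (5) and (7). Let $h=\operatorname{tr}K^{-1}/r$, and let $K_i$ be $K$ with the term of state $i$, if any, removed. Then $u_i$ is independent of $K_i$, and $\operatorname{tr}K_i^{-1}-\operatorname{tr}K^{-1}=O(1)$. Hence $u_i^\top K_i^{-1}u_i-h$ and $u_k^\top K_i^{-1}u_i$ are both $\prec r^{-1/2}$. For heavy $i$,
$$K^{-1}u_i=\frac{K_i^{-1}u_i}{1+\lambda_iu_i^\top K_i^{-1}u_i}.$$
Taking the trace of $K^{-1}K$ now yields
$$1=\kappa h+\frac1r\sum_{i\text{ heavy}}\frac{\lambda_ih}{1+\lambda_ih}+o(1).$$
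Apart from the error term, the right side increases in $h$ with slope at least $\kappa$ and equals $1$ at $h=1$. So $h=1+o(1)$, and (i) follows.

(ii) Split the columns of $X'$ by color. For a color class $Q$, the matrix $UX'_{\cdot Q}$ is independent of $U_Q$. Apply (5) first to $UX'_{\cdot Q}$ and then to $U_Q(UX'_{\cdot Q})^\top$. ∎

**Lemma 2.** *Overwhelmingly, $\|Y^\top u_i\|^2\le\nu_i+o(1)$. The variables*
$$Z_{ij}=\sqrt r\,u_i^\top Yu_j-\sqrt{\nu_i}\,t_i\,1_{S'}(i,j)$$
*satisfy $Z_{ij}\prec1$ and, uniformly in $i\ne j$ and $0\le z\le2$,*
$$P(|Z_{ij}|>z\sqrt\ell)\le n^{-z^2/(2\nu_i)+o(1)},\qquad P(|Z_{ii}|>z\sqrt\ell)\le n^{-cz^2+o(1)}.$$

*Proof.* Put $x=K^{-1}u_i$, $\xi=U^\top x$ and $\alpha=X^\top\xi$. Then $Y^\top u_i=\sum_l\alpha_lu_l$, and $\alpha_l=0$ for heavy $l$. By Lemma 1, $\|x\|\asymp1$, $\xi_i=\nu_i+o(1)$ and $\xi_k\prec r^{-1/2}$ for $k\ne i$. Therefore
$$\sqrt r\,\alpha_l=\sqrt{\nu_i}\,t_i1_{S'}(i,l)+o(\sqrt\ell).\tag{9}$$

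Write $\|\alpha\|^2=\xi^\top\Sigma\xi$ with $\Sigma=XX^\top$. By (8), the diagonal terms sum to at most $x^\top Kx+o(1)=\nu_i+o(1)$. Multiplying the $u_k$ by independent signs preserves their law and leaves $K$ unchanged. It turns the off-diagonal terms into a sign chaos of variance
$$2\sum_{k\ne k'}\Sigma_{kk'}^2\xi_k^2\xi_{k'}^2\prec r^{-2}\|\Sigma\|_F^2+r^{-1}\|\Sigma\|^2\le C/r.$$
Thus $\|\alpha\|^2\le\nu_i+o(1)$ overwhelmingly.

Condition on the heavy columns of $U$, on $u_i,u_j$ and on $\xi$. Then
$$Y^\top u_i=\sum_{l\in\{i,j\}}\alpha_lu_l+\chi\frac{x}{\|x\|^2}+\zeta,\qquad\chi=\sum_{l\notin\{i,j\}}\alpha_l\xi_l,\tag{10}$$
where $\zeta$ is centered Gaussian with covariance at most $\|\alpha\|^2I/r$.

To bound $\chi$, drop this conditioning and split the sum by color. Each part is centered Gaussian given all the $u_l$ whose indices it does not sum over. Its conditional variance is overwhelmingly at most $C/r$. So $\sqrt r\chi$ has sub-Gaussian tails outside an event of probability $n^{-\omega(1)}$.

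Taking norms in (10) gives the first claim. For the others, take the inner product with $\sqrt r\,u_j$ and use (9). When $j\ne i$, the middle term contributes $\sqrt r\chi\xi_j/\|x\|^2\prec r^{-1/2}$, so the tail is that of the $\zeta$ term. ∎

### A.3 Exact interpolation

**Lemma 3.** *Let $U,V$ be independent Gaussian frames of dimension $r\asymp\sqrt{n\ell}$. Let $\mathcal T\subset[n]^2$ have at most $D+1$ entries per column and $Cr/\ell$ per row, and let $\Delta$ be a fixed matrix supported on $\mathcal T$. Then w.h.p.:*

*(i) $\|UHV^\top\|_F\ge\|H\|_F/2$ for all $H$ supported on $\mathcal T$;*

*(ii) some $W=U^\top MV$ equals $\Delta$ on $\mathcal T$ and has $\|W\|_\infty\le C_1\|\Delta\|_\infty$.*

*Here $C_1$ depends only on the constants in the hypotheses.*

*Proof.* Let $\Phi H=UHV^\top$ for $H\in\mathbb R^{\mathcal T}$, and put $\Gamma=\Phi^\top\Phi$. Fix $U$ satisfying (5), so that $\|\sum_{(i,j)\in\mathcal T}u_iu_i^\top\|\le Cr/\ell$. Then $\Phi$ is a centered Gaussian matrix with
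$$\|\mathbb E\Gamma-I\|=o(1),\qquad\|\mathbb E\Phi\Phi^\top\|\le C/\ell,\qquad v(\Phi)^2\le C/r.$$
The first and last bounds hold because each $v_j$ enters at most $D+1$ columns of $\Phi$.

Let $\tilde\Phi$ be an independent copy and $Z=\tilde\Phi^\top\Phi$. Jensen's inequality and a rotation of $(\Phi,\tilde\Phi)$ by $45^\circ$ give $\mathbb E\|\Gamma-\mathbb E\Gamma\|\le2\mathbb E\|Z\|$. Given $\tilde\Phi$, we have $\|\mathbb EZZ^\top\|\le C\|\tilde\Phi\|^2/\ell$ and $v(Z)^2\le C\|\tilde\Phi\|^2/r$. The matrix $\mathbb EZ^\top Z$ is block diagonal with blocks of size at most $D+1$. Its diagonal entries are
$$\frac1r\sum_{(k,l)\in\mathcal T}\langle u_i,u_k\rangle^2\|\tilde v_l\|^2\le C\|\tilde\Phi\|^2/\ell .$$
Theorem B gives $\mathbb E\|\Gamma-I\|\le o(1)(1+\mathbb E\|\Phi\|)$. Since $\|\Phi\|^2\le1+\|\Gamma-I\|$, it follows that $\mathbb E\|\Gamma-I\|=o(1)$. This proves (i).

For (ii), take $M=\Phi\Gamma^{-1}\Delta$. Then $W=\Delta$ on $\mathcal T$. For $(i,j)\notin\mathcal T$ we have $W_{ij}=\langle\beta,\Delta\rangle$, where $\beta=\Gamma^{-1}\Phi^\top(u_iv_j^\top)$. Moreover,
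$$\|\Phi^\top(u_iv_j^\top)\|^2=\sum_lw_l\langle v_j,v_l\rangle^2,\qquad w_l=\sum_{k:(k,l)\in\mathcal T}\langle u_i,u_k\rangle^2 .$$
Here $w_l\le2$, $\sum_lw_l\le Cr/\ell$ and $w_j\prec1/r$. So w.h.p. $\|\beta\|^2\le C/\ell$ for all such $(i,j)$.

Multiplying the $v_l$ by independent signs $s_l$ preserves this event and multiplies $\beta_{kl}$ by $s_js_l$. Hoeffding's inequality gives $|W_{ij}|\le C\sqrt{\ell(D+1)}\,\|\beta\|\|\Delta\|_\infty$, except with probability $n^{-3}$. A union bound completes the proof. ∎

### A.4 Proof of Theorem 1: Consistency

We build a dual certificate that settles all but $O(\sqrt{n\ell})$ rows, and then resolve the remaining rows one at a time. Put
$$\bar m=\min\{m_*,\sqrt{80Dn\ell/\varepsilon}\},\qquad i_0=\lfloor\varepsilon\bar m/40\rfloor,\qquad r=\lceil(1+\varepsilon/2)\bar m\rceil,\qquad R_0=[i_0].$$
Then $\bar m\asymp\sqrt{n\ell}$, $\sum_ie_i\le\bar m^2$, and $e_i\le\bar m$ for $i>i_0$.

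Take from $G$ seven disjoint groups of rows, one of size $r+i_0$ and six of size $3i_0$. Suppose a set $R$ of states is chosen independently of a group. Projecting the group's columns orthogonally to those indexed by $R$, and rescaling, gives a matrix that vanishes on $R$ and is a Gaussian frame elsewhere. We say that this frame *avoids* $R$.

The first group yields a frame of dimension $r$ avoiding $R_0$. Each other group yields a fresh frame of dimension $i_0$, which can avoid up to $2i_0$ states. All matrices $W$ built below lie in $\mathcal W$. Let $\eta>0$ be a small constant, chosen in Step 4.

**Step 1: an approximate certificate.** Apply A.2 to the first frame, with $t_i=0$ on $R_0$ and $t_i^2=2(1+\varepsilon/4)\log i$ elsewhere. Condition (7) holds, and the states of $R_0$ play no role in $K$ or $Y$. For $i>i_0$ put $a_i=\sqrt{\nu_i}\,t_i$, so that $c\sqrt\ell\le a_i\le a_n$. Define
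$$W^{(1)}_{ij}=\sqrt r\,u_i^\top Yu_j+a_n\langle u_i,u_j\rangle .$$
Call an entry $(i,j)$ with $i>i_0$ *bad* in either of these cases:

- $(i,j)\in\bar S$ and $|W^{(1)}_{ij}-a_i|>\eta\sqrt\ell$;
- $(i,j)\notin\bar S$ and $W^{(1)}_{ij}>(1-\varepsilon/20)a_i$.

By Lemma 2, an entry outside $\bar S$ is bad with probability at most $i^{-1-\varepsilon/10}$. The expected number of these is $O(n\,i_0^{-\varepsilon/10})$.

Inside $\bar S$, count as possibly bad all $O(n^{1-\eta/4})$ entries in columns $j\le n^{1-\eta/4}$. For larger $j$ we have
$$0\le a_n-a_j\le\eta\sqrt\ell/2,\tag{11}$$
so Lemma 2 shows that every other entry of $\bar S$, including the diagonal ones, is bad with probability at most $n^{-c\eta^2}$. Hence w.h.p. there are at most $n^{1-2\delta}$ bad entries, for a small constant $\delta>0$ that depends on $\eta$.

**Step 2: erasing crowded rows and columns.** Let $R_1$ and $Q$ be the sets of rows and of columns with more than $n^{1/2-\delta}$ bad entries. Both have size at most $n^{1/2-\delta}$. Put $R=R_0\cup R_1$. With a fresh frame $U$ avoiding $R_0$, subtract
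$$U^\top U_{R_1}(U_{R_1}^\top U_{R_1})^{-1}W^{(1)}_{R_1\cdot}.$$
This makes the rows in $R$ vanish. The singular values of $U_{R_1}$ are overwhelmingly at least $1/2$. So every other entry changes by a conditionally Gaussian amount of size $\prec\sqrt{|R_1|/i_0}\prec n^{-\delta/2}$.

Erase the columns in $Q$ in the same way. The result $W^{(2)}$ vanishes on rows $R$ and columns $Q$, and equals $W^{(1)}+o(1)$ elsewhere.

**Step 3: repairing the bad entries.** Outside the rows $R$, let $\mathcal B$ consist of the bad entries in columns outside $Q$ and the entries of $\bar S$ in columns $Q$. It has $O(n^{1-2\delta})$ entries, and $O(n^{1/2-\delta})$ in each row and column.

Let $\Delta_{ij}=a_i1_{\bar S}(i,j)-W^{(2)}_{ij}$ on $\mathcal B$, and $\Delta_{ij}=0$ elsewhere. With fresh frames $U,V$, where $U$ avoids $R$, put $W^{(3)}=W^{(2)}+U^\top U\Delta V^\top V$. A second moment calculation and hypercontractivity give
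$$(U^\top U\Delta V^\top V-\Delta)_{ij}\prec\frac{\|\Delta\|_F}{i_0}+\frac{\|\Delta_{i\cdot}\|+\|\Delta_{\cdot j}\|}{\sqrt{i_0}}\prec n^{-\delta/2}.$$
Thus, for $i\notin R$, we have $|W^{(3)}_{ij}-a_i|\le2\eta\sqrt\ell$ on $\bar S$, and $W^{(3)}_{ij}\le(1-\varepsilon/20)a_i+o(1)$ off $\bar S$.

**Step 4: an exact certificate.** Let $\mathcal T$ be the part of $\bar S$ outside the rows $R$. Its rows have $O(i_0/\ell)$ entries, because $e_i\le\bar m$. Apply Lemma 3 to the residual $a_i-W^{(3)}_{ij}$ on $\mathcal T$, using the last two frames with the left one avoiding $R$, and add the interpolant to $W^{(3)}$.

The constant $C_1$ does not depend on $\eta$. For small $\eta$ we obtain $W\in\mathcal W$ that vanishes on rows $R$ and satisfies, for $i\notin R$,
$$a_i-W_{ij}=0\ \text{ on }\bar S,\qquad a_i-W_{ij}\ge c\sqrt\ell\ \text{ off }\bar S.\tag{12}$$

Let $H\in\mathcal K$ be non-negative off $S$. Its row sums vanish and $\langle H,W\rangle=0$, so $\sum_{i\notin R}\sum_jH_{ij}(a_i-W_{ij})=0$. By (12), the rows of $H$ outside $R$ are supported on $\mathcal T$. They then vanish by Lemma 3(i), since the left frame avoids $R$. Any $|R|\le m-1$ columns of $G$ are almost surely independent, so $GHG^\top=0$ implies $HG^\top=0$.

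**Step 5: peeling.** Let $\bar S_i$ be the set of columns in row $i$ of $\bar S$, and put $M_i=\bigcup_{k\le i}\bar S_k$, so that $|M_i|\le i(d_1+1)$. Suppose $H\ne0$, and let $i$ be its last nonzero row. A column outside $M_i$ is non-negative and sums to zero, so it vanishes. Hence row $i$ lies in $\ker G$ and in the deterministic cone
$$\mathcal C_i=\Big\{h\in\mathbb R^{M_i}:\ \sum_jh_j=0,\ h\ge0\text{ off }\bar S_i\Big\}.$$
For a unit vector $h\in\mathcal C_i$, a standard Gaussian vector $\zeta$ and $t=\sqrt{2\log i}$,
$$\langle h,\zeta\rangle=\langle h,\zeta-t\mathbf 1\rangle\le\Big(\sum_{j\in\bar S_i}(\zeta_j-t)^2+\sum_{j\in M_i}(\zeta_j-t)_+^2\Big)^{1/2}.$$
The width of $\mathcal C_i$ therefore satisfies
$$w^2\le(d_i+1)(1+t^2)+|M_i|e^{-t^2/2}\le e_i+2d_1+2\ell+2 .$$
By Theorem A, $\ker G$ meets none of the $n$ cones outside $0$, except with probability $ne^{-cm}$. This proves (4).

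Finally, $\hat\sigma\to\sigma$ almost surely by the ergodic theorem. Every limit point of the solutions of (2) is feasible and has pair law $\sigma$, so it equals $J$. ∎

### A.5 Preliminaries II

The lower bound reassigns the predecessors of each state so as to imitate the true ones. The next lemma does this while respecting the marginals.

**Lemma 4.** *Fix $\delta\in(0,1/2)$ and let $k\to\infty$. Let $p$ be a probability vector and let $\theta_i\in\mathbb R^r$ satisfy:*

*(a) $\|\theta_i\|^2\le C\log k$ and $p_ie^{\|\theta_i\|^2/2}\le k^{-\delta}$;*

*(b) each $i$ has at most $k^{\delta/4}$ partners, meaning indices $i'$ with $|\langle\theta_i,\theta_{i'}\rangle|>k^{-\delta/10}$.*

*Put $\Lambda_i(g)=e^{\langle\theta_i,g\rangle-\|\theta_i\|^2/2}$. There are functions $0\le w_i\le1+2\Lambda_i$ such that, for standard Gaussian $g$,*
$$\sum_ip_iw_i\equiv1,\qquad p_iw_i\le2k^{-\delta/2},\qquad|\mathbb Ew_i(g)-1|+\|\mathbb Ew_i(g)g-\theta_i\|\le k^{-c}.$$
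*All indices with $\theta_i=0$ share one function $w_i$.*

*Proof.* Let $\tilde\Lambda_i=\Lambda_i1\{p_i\Lambda_i\le k^{-\delta/2}\}$ and $Z=\sum_ip_i\tilde\Lambda_i$. Set $w_i=\tilde\Lambda_i/Z$ if $Z\ge1/2$, and $w_i=1$ otherwise. Only the last inequality needs proof.

Let $\mathbb E_h$ refer to $N(\theta_h,I)$, where we also allow $h=0$ with $\theta_0=0$. The partners of $h$ contribute at most $k^{-\delta/4}$ to $Z$ and to $\sum_ip_i$. For any other $i$, (a) and a Gaussian tail bound give
$$\mathbb E_h\tilde\Lambda_i=e^{\langle\theta_h,\theta_i\rangle}\,P_{N(\theta_h+\theta_i,I)}\big(p_i\Lambda_i\le k^{-\delta/2}\big)=1+O(k^{-c}).$$
If no two of $h,i,i'$ are partners, then $\mathbb E_h\tilde\Lambda_i\tilde\Lambda_{i'}\le\exp(3k^{-\delta/10})$. For each $i$, the sum of $p_{i'}\tilde\Lambda_{i'}$ over its partners is at most $k^{-\delta/4}$. Together these give $\mathbb E_h(Z-1)^2\le k^{-c}$. Hence
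$$\mathbb E_0|w_i-\Lambda_i|\le P_0(Z<\tfrac12)+P_i(Z<\tfrac12)+P_i(\tilde\Lambda_i\ne\Lambda_i)+2\mathbb E_i|Z-1|\le k^{-c}.$$
Since $|w_i-\Lambda_i|\le1+2\Lambda_i$, Cauchy–Schwarz bounds $|\mathbb E_0(w_i-\Lambda_i)\langle v,g\rangle|$ by $Ck^{-c/2}\sqrt{\log k}$ for every unit vector $v$. It remains to note that $\mathbb E_0\Lambda_i=1$ and $\mathbb E_0\Lambda_ig=\theta_i$. ∎

**Lemma 5.** *If $q$ is a fixed probability vector with $m\|q\|^2\to0$, then w.h.p.*
$$\sum_jq_j|a-\langle y,g_j\rangle|\ge c(|a|+\|y\|)\qquad\text{for all }a,y.$$

*Proof.* The inequality holds in expectation, with a larger constant. By symmetrization and contraction, the expected maximal deviation over unit vectors $(a,y)$ is at most $4\sqrt m\|q\|$. ∎

### A.6 Proof of Theorem 2: The lower bound

Adding rows to $G$ shrinks $\mathcal K$, so we may take $m=\lfloor(1-\varepsilon)m_*\rfloor$. Put $r=m-1$ and $\eta=\varepsilon/2$.

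**Duality.** Suppose (4) holds. Apply Stiemke's alternative to the projection of $\mathcal K$ onto the coordinates outside $S$. It gives a matrix orthogonal to $\mathcal K$, hence of the form
$$\Omega_{ij}=a_i+b_j-\langle y_i,g_j\rangle,\qquad y_i=M^\top g_i,$$
that is zero on $S$ and positive off $S$. We show that w.h.p. no such matrix exists.

In each case below we choose a deterministic $P\ge0$ of total mass one, supported on $S$, with row sums $p$ and column sums $q$. It will have more than $D+1$ nonzero rows and satisfy $m\|q\|^2\to0$. Thus $\omega=\sum_{ij}p_iq_j\Omega_{ij}>0$. Let bars denote $p$-averages. The matrix
$$\Omega_{ij}-\sum_{i'}p_{i'}\Omega_{i'j}=a_i-\bar a-\langle y_i-\bar y,g_j\rangle$$
has norm at most $2\omega$ in $L^1(p\times q)$. By Lemma 5,
$$\sum_ip_i\big(|a_i-\bar a|+\|y_i-\bar y\|\big)\le C\omega.\tag{13}$$

**A test matrix.** Each case also specifies:

- a parameter $k\to\infty$, at least the number of nonzero rows of $P$;
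- $L=\lceil\log^2k\rceil$ disjoint blocks $N_\beta$ covering the support of $q$;
- vectors $\theta_i^\beta$, independent of $(g_j)_{j\in N_\beta}$, that w.h.p. satisfy the hypotheses of Lemma 4 for all $\beta$.

Let $w_i^\beta$ be the resulting functions, and let $\beta(j)$ be the block of $j$. Define
$$F_{ij}=p_iq_jw_i^{\beta(j)}(g_j)+\eta\,p_iq_j-(1+\eta)P_{ij}.$$
The columns of $F$ sum to zero. Since $\Omega\ge0$ and $\langle P,\Omega\rangle=0$,
$$\eta\omega\le\langle F,\Omega\rangle=\sum_i(a_i-\bar a)(F\mathbf 1)_i-\sum_i\Big\langle y_i-\bar y,\sum_jF_{ij}g_j\Big\rangle.\tag{14}$$
We reach a contradiction by showing that both sums are $o(\omega)$.

Put $\varrho=2k^{-\delta/2}\max_jq_j/\min_{p_i>0}p_i$. In both cases $\varrho\le Ck^{-\delta/2}$. Given the vectors outside $N_\beta$, the terms $q_jw_i^\beta(g_j)$ for $j\in N_\beta$ are independent and lie in $[0,\varrho]$. Bernstein's inequality and a union bound give $|(F\mathbf 1)_i|\le k^{-c}p_i$ for all $i$, w.h.p. By (13), the first sum in (14) is $o(\omega)$. It remains to treat the second.

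**Case 1: $m_*=e_k$ for some $k$.** Put $d=d_k$. Since $d_1=o(m_*)$, we have $k\to\infty$. Also $d\ge n^{1/3}$.

For each $i\le k$ choose a set $S_i$ of $d$ predecessors other than $i$, and let $P$ be uniform on these $kd$ transitions. Then $p_i=1/k$ and $q_j\le D/(kd)$, so $m\|q\|^2\le2D(\log k)/k\to0$. A random partition shows that blocks exist with $|S_i\cap N_\beta|\le2d/L$ for all $i,\beta$. Put
$$\theta_i=\frac{1+\eta}d\sum_{j\in S_i}g_j,\qquad\theta_i^\beta=\frac{1+\eta}d\sum_{j\in S_i\setminus N_\beta}g_j .$$
Overwhelmingly,
$$\|\theta_i^\beta\|^2\le(2+o(1))(1+\eta)^2(1-\varepsilon)\log k,\qquad\|\theta_i^\beta-\theta_i\|^2\le C(\log k)/L=o(1),$$
$$|\langle\theta_i^\beta,\theta_{i'}^\beta\rangle|\le C\log k\,\big(|S_i\cap S_{i'}|/d+n^{-1/5}\big).$$
We have $(1+\eta)^2(1-\varepsilon)<1$ and $\sum_{i'}|S_i\cap S_{i'}|\le Dd$. So (a) and (b) hold for a small $\delta$.

Condition on the vectors outside $N_\beta$. For each fixed $t\ge2$, the bound $w_i\le1+2\Lambda_i$ gives
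$$\sum_{j\in N_\beta}\mathbb E\|q_jw_i^\beta(g_j)g_j\|^t\le C_t\varrho^{t-1}m^{t/2}\le C_t(\varrho m)^{t/2},\qquad\varrho m\le Ck^{-\delta/2}\log k.$$
Apply Rosenthal's inequality in Hilbert space with large $t$. W.h.p. all $kL$ sums $\sum_{j\in N_\beta}q_jw_i^\beta(g_j)g_j$ are within $k^{-\delta/8}$ of their conditional means. Also $\|Gq\|=o(1)$ w.h.p. Hence, uniformly in $i$,
$$\frac1{p_i}\sum_jF_{ij}g_j=\sum_\beta q(N_\beta)\theta_i^\beta-\theta_i+o(1)=o(1).$$
By (13), the second sum in (14) is $o(\omega)$.

**Case 2: $m_*^2=\sum_ie_i$.** Apply A.2 to $U=G/\sqrt r$. Take $t_i=0$ for $i\le n^{1/4}$ and $t_i^2=2\vartheta\log i$ otherwise, with $\vartheta$ chosen so that $\sum_i\rho_i=r$.

Since $e_i\le m_*$, the discarded rows and transitions contribute $o(m_*^2)$ to $\sum_ie_i$. Thus $\vartheta\to(1-\varepsilon)^2$ and $\rho_i\le1-\varepsilon+o(1)$. At least $n/2$ light states have $d_i'\ge1$, so $\kappa\ge c$ and (7) holds.

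Let $P=X/\mu$, where $\mu=\|X\|_1\asymp n\sqrt{\ell/r}$. For $i>n^{1/4}$,
$$p_i\asymp d_i'/n,\qquad p_i\le C/\max(i,r),\qquad q_j\le C/n .$$
The light rows carry a constant fraction of $p$, and Lemma 5 applies to their normalized weights. Use it with $(a,y)=(\langle\bar y,\zeta\rangle,M\zeta)$ and average over a standard Gaussian $\zeta$. This gives $\sum_ip_i\|y_i-\bar y\|\ge c\|M\|_F$, so $\|M\|_F\le C\omega$ by (13). The second sum in (14) equals $\langle M,GFG^\top\rangle$. It therefore suffices to prove
$$\|GFG^\top\|_F=o(1).\tag{15}$$

Take $k=n$. By a random partition of the light states, fix blocks such that each block touches at most $Cn/L$ pairs of $S'$ and contains at most $2d_i'/L+\ell^2$ of the columns in row $i$ of $S'$. Let $X^\beta$ be $X$ with the rows and columns in $N_\beta$ set to zero, and put $Y^\beta=K^{-1}UX^\beta U^\top$. Then $\|X-X^\beta\|^2\le C/L$ and $\|X-X^\beta\|_F^2\le Cr/L$. Lemma 1 gives $\|Y-Y^\beta\|\le C/\ell$. Define
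$$\theta_i^\beta=(1+\eta)\,t_i\nu_i^{-1/2}(Y^\beta)^\top u_i\quad(i\notin N_\beta),\qquad\theta_i^\beta=0\quad(i\in N_\beta).$$

By Lemma 2, $\|\theta_i^\beta\|^2\le(2-c)\log i$. This gives (a), because $p_i\le C/i$ and only rows $i>n^{1/4}$ are used. By (5) and Gershgorin's theorem, $\|U_I\|\le2$ for every set $I$ of at most $n^{1/5}$ states. So $\sum_{i'\in I}\langle\theta_i^\beta,\theta_{i'}^\beta\rangle^2\le C\ell^2$ for all such $I$, which gives (b).

By (5), $\|\sum_ip_ig_ig_i^\top\|\le C$. In particular $\|Gp\|\le C$, so the term $\eta pq^\top$ contributes $o(1)$ to (15). Block $\beta$ contributes
$$\sum_{j\in N_\beta}q_j\Big(\sum_ip_iw_i^\beta(g_j)g_i\Big)g_j^\top .$$
We split this expression into four parts.

*Rows inside the block.* These share one function $w\le3$ and contribute
$$\Big(\sum_{i\in N_\beta}p_ig_i\Big)\Big(\sum_{j\in N_\beta}q_jw(g_j)g_j\Big)^\top.$$
The first factor has norm $\prec n^{-0.05}$, and the second has bounded conditional second moment.

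*Fluctuation of the other rows.* The weights $p_iw_i^\beta$ sum to one and are at most $2n^{-\delta/2}$. By (5), $\|\sum_{i\notin N_\beta}p_iw_i^\beta(g)g_i\|^2\le rn^{-c}$ for every $g$. Given the vectors outside the block, the total variance of the sum over $j$ is thus at most $\|q\|^2r^2n^{-c}\le C\ell n^{-c}$.

*Bias.* Put $z_i=\mathbb Ew_i^\beta(g)g-\theta_i^\beta$, the expectation being over $g$ alone. Then
$$\Big\|\sum_{i\notin N_\beta}p_ig_iz_i^\top\Big\|_F\le\Big\|\sum_ip_ig_ig_i^\top\Big\|^{1/2}\max_i\|z_i\|\le Cn^{-c}.$$

W.h.p. these three errors sum to $o(1)$ over all $L$ blocks.

*Main term.* What remains is $q(N_\beta)$ times
$$\sum_{i\notin N_\beta}p_ig_i(\theta_i^\beta)^\top=(1+\eta)\frac r\mu\Big(\sum_{i\notin N_\beta}\lambda_iu_iu_i^\top\Big)Y^\beta .$$
By (6) and (8), the matrix in parentheses is within $C/L$ of $K$. Its product with $Y^\beta$ is thus within $C/\ell$ of $KY=UXU^\top$ in operator norm, and within $C\sqrt r/\ell$ in Frobenius norm. Now $r/\mu\asymp\sqrt{\ell/r}$ and $(r/\mu)UXU^\top=GPG^\top$. So the displayed matrix is within $C/\sqrt\ell$ of $(1+\eta)GPG^\top$ in Frobenius norm.

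Summing with the weights $q(N_\beta)$ cancels the last term of $F$ and proves (15). In both cases (14) is contradictory, so (4) fails w.h.p. ∎

### A.7 Proof of Theorem 3: Unknown stationary distribution

Steps 1–4 of A.4 use only $m\ge(1+\varepsilon)m_*$. Keep Steps 1 and 2, with $\delta\le\min(\gamma/3,\eta/8)$. Put $a_i=a_n$ on $R_0$, and replace the target $a_i$ by
$$a_{ij}=a_n+a_i-a_j\ge a_i .$$
In Step 3, add to $\mathcal B$ the entries of $\bar S$ that lie in rows $R$ or in columns $j\le n^{1-\eta/4}$. Since $d_1\le n^{1/2-\gamma}$, the size bounds on $\mathcal B$ still hold. Use frames that avoid nothing in Steps 3 and 4, and take $\mathcal T=\bar S$. By (11), the residual entering Step 4 is still at most $2\eta\sqrt\ell$.

We obtain $W=G^\top MG$ with $\|W\|_\infty\le\ell^C$, such that $a_{ij}-W_{ij}$ is zero on $\bar S$ and at least $c\sqrt\ell$ off $\bar S$. Only $O(\sqrt{n\ell})$ rows of $G$ were used, and w.h.p. they form a matrix whose singular values exceed $\sqrt n/2$. So we may take $\|M\|_F\le4\|W\|_F/n\le4\ell^C$.

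Let $H=\hat J-J$. The constraints of (3) give $\sum_{ij}H_{ij}a_{ij}=0$ and $H\ge0$ off $\bar S$. Therefore
$$c\sqrt\ell\,\|H_{\bar S^c}\|_1\le-\langle H,W\rangle\le\|M\|_F\|GHG^\top\|_F .$$
By Lemma 3(i),
$$\|H_{\bar S}\|_F\le2\|UH_{\bar S}V^\top\|_F\le2\|GHG^\top\|_F+4\|H_{\bar S^c}\|_1 .$$
Finally, $G=m\ell\,O^\top B$ by (1), and the optimality of $\hat J$ gives $\|BHB^\top\|_F\le2\|\hat\sigma-\sigma\|_F$. Hence $\|GHG^\top\|_F\le2m^2\ell^2\|\hat\sigma-\sigma\|_F$, and the theorem follows. ∎
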